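# Weak Approximation and Learning for Monotone Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative weights are the standard way to force a neural network to be monotone. Three hidden layers make such nets universal, but the power of two hidden layers has been unclear. We determine, up to logarithmic factors, how much of the variance of a monotone target two hidden layers are guaranteed to explain. Under the uniform distribution on $[0,1]^d$, for bounded targets with variance of constant order, the answer is $\widetilde\Theta(1/d)$. The limitation holds for every width, all weight magnitudes and all nondecreasing activations, and the hard target is explicit. The matching guarantee is already achieved by an affine function of $x_1+\dots+x_d$, whereas three hidden layers explain all of the variance. For general input distributions, two hidden layers explain everything when $d\le2$ and may explain an arbitrarily small amount when $d\ge3$. In the worst case, therefore, no amount of data allows these nets to predict appreciably better than a constant.

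## I. Introduction

In credit scoring, pricing and medical risk assessment, the response is often known to increase with each feature, and a predictor is required to respect this order. A common solution is a *monotone net*, that is, a neural network with nondecreasing activations and nonnegative weights [7], [17], [19].

The sign constraint changes the role of depth. Daniels and Velikova [7] showed that $d$ hidden layers approximate every continuous monotone function of $d$ variables, and that one hidden layer does not. Mikulincer and Reichman [14] reduced the sufficient number of hidden layers to three, and Sartor, Sinigaglia and Susto [18] extended this to activations that saturate on alternating sides. Two questions are left in [14]: what two hidden layers can do, and whether monotone and unconstrained nets can be separated in square loss.

For learning, universality is not the decisive issue. A class can miss a few points of some data set and still capture nearly all of the signal under every distribution. The relevant quantity is the improvement in square loss over the best constant, which is the explained variance. We therefore ask: *how much variance can monotone nets with two hidden layers be relied upon to explain?*

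We answer this question with no restriction on the size of the net. Under the uniform distribution, the worst-case explained variance lies between $c/d$ and $(\log d)^C/d$. The lower bound needs only the unweighted sum of the inputs. Thus the first two hidden layers together improve the guarantee by at most logarithmic factors, and the third raises it to the full variance. Under general distributions, three inputs are enough to remove every guarantee. Non-universality of two hidden layers is a weak consequence of either result.

Section II develops the limits on expressivity, and Section III states the main theorems and their consequences for learning. Section IV compares them with earlier work, and Section V concludes. All proofs are in the appendices.

## II. Expressivity of Monotone Nets

Write $\mathbb I^d=[0,1]^d$ and order vectors coordinatewise. A function is *monotone* if $x\le x'$ implies $f(x)\le f(x')$. All functions are assumed to be Borel. Expectations, variances and the $L^2$ norm $\|\cdot\|$ refer to the uniform distribution unless a measure is indicated. The letters $C$ and $c$ denote positive absolute constants whose values may change.

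### A. Monotone nets and explained variance

Let $\mathcal M_0=\{x\mapsto\omega\cdot x:\omega\ge0\}$, and define

$$
\mathcal M_\ell=\Big\{\sum_{i=1}^n g_i(F_i):\ n\in\mathbb N,\ F_i\in\mathcal M_{\ell-1},\ g_i:\mathbb R\to\mathbb R\text{ nondecreasing}\Big\}.
$$

The class $\mathcal M_\ell$ contains every monotone net with $\ell$ hidden layers and an affine output. A nonlinearity applied to the output counts as a further hidden layer. Skip connections with nonnegative weights are allowed, and each neuron may have its own activation. For $\ell\ge1$, the class contains the constants. It is closed under nonnegative combinations, under fixing some inputs, and under translating or positively rescaling the inputs.

For a probability measure $\mu$, the variance of $f$ explained by $\mathcal M_\ell$ is

$$
V_\ell(f;\mu)=\operatorname{Var}_\mu f-\inf_{N\in\mathcal M_\ell}\|f-N\|_\mu^2 .
$$

We omit $\mu$ when it is uniform. The first proposition records what can be achieved.

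**Proposition 1.** *Let $f:\mathbb I^d\to[0,1]$ be monotone.*

*(a) There are $a\in\mathbb R$ and $b\ge0$ such that*

$$
\operatorname{Var}f-\Big\|f-a-b\sum_{i=1}^dx_i\Big\|^2\ge\frac{3(\operatorname{Var}f)^2}{d}.
$$

*(b) If $f$ is continuous or $\mu$ is uniform, then $V_3(f;\mu)=\operatorname{Var}_\mu f$. For $d\le2$, the same holds for $V_2$.*

Part (a) is a continuous analogue of the majority bound in [2]. Part (b) is essentially in [7], [14]. With $\sigma_0(t)=\mathbf 1[t\ge0]$, it rests on the identity

$$
\mathbf 1[x\ge a\text{ for some }a\in A]
=\sigma_0\Big(\sum_{a\in A}\sigma_0\Big(\sum_{i=1}^d\sigma_0(x_i-a_i)-d+\tfrac12\Big)-\tfrac12\Big)
\tag{1}
$$

for finite sets $A$. The two inner layers are the one-sided form of the cube indicators used for localized approximation in [3], [5], [12].

### B. Targets that two hidden layers cannot detect

For bounded functions on $\mathbb I^d$, write

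$$
u\preceq u'\quad\text{if}\quad \mathbf E[Nu]\le\mathbf E[Nu']\ \text{ for all }N\in\mathcal M_2 .
$$

Taking $N=\pm1$ shows that $u\preceq u'$ forces equal means. Hence no net has greater covariance with $u$ than with $u'$. Our plan is to place a target of large variance below a nearly constant function in this order.

The first step is a function that is very close to being sign-valued but lies below one that is much less so.

**Proposition 2.** *For every $0<\kappa\le1/2$, there are $k\le\kappa^{-C}$, $\delta\in[\kappa^C,1]$, $\theta>0$ and a monotone $h:\mathbb I^k\to\{-1,1\}$ with the following properties. The function $h$ has mean zero and is constant on the cubes of the grid of mesh $1/(8k+4)$. Moreover, $u=h/(1+\theta)$ satisfies $u\preceq u'$ for some $u':\mathbb I^k\to[-1,1]$, and*

$$
1-\mathbf Eu^2\le\kappa\delta,\qquad 1-\mathbf E(u')^2\ge\delta. \tag{2}
$$

The mechanism is as follows. Split the inputs into two groups. For each first-layer neuron, the variation caused by the group with the smaller total weight can be absorbed by a small increase of all inputs. Up to this shift, every second-layer neuron therefore receives an additive function of the two groups.

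Both quantities in (2) are small, but their ratio can be amplified.

**Proposition 3.** *Let $w\ge2$ be an integer, $0<\eta\le1/2$ and $d\ge2^w(w/\eta)^C$. There are monotone functions $f:\mathbb I^d\to[0,1]$ and $f^\circ:\mathbb I^d\to\{0,1\}$ such that:*

*(a) $\mathbf Ef=\mathbf Ef^\circ$ and $|\mathbf Ef-\frac12|\le2^{-w-1}$;*

*(b) $\|f-f^\circ\|^2\le\mathbf E[f(1-f)]\le\eta$;*

*(c) $f\preceq f'$ for some $f'$ with $\operatorname{Var}f'\le2^{1-w}$;*

*(d) $f^\circ$ is a monotone threshold net with three hidden layers and at most $\exp((w/\eta)^C)$ neurons.*

Propositions 1–3 are proved in Appendix A.

### C. Three inputs

The preceding construction needs a growing dimension, and Proposition 1(a) shows that this is unavoidable under the uniform distribution. If the input points may be chosen freely, dimension three suffices.

**Proposition 4.** *For every $0<\eta\le1/2$, there are a set $S\subset\mathbb R^3$ with $|S|\le\eta^{-C}$ and labels $y:S\to\{-1,1\}$ with the following properties. The labels sum to zero, and no point labeled $1$ lies below a point labeled $-1$. If $x^-\le x\le x^+$ for all $x\in S$, then*

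$$
\frac1{|S|}\sum_{x\in S}y(x)N(x)\le\eta\,\big(N(x^+)-N(x^-)\big)\qquad\text{for all }N\in\mathcal M_2. \tag{3}
$$

The proof, in Appendix B, is a capacity estimate. Neither the number of neurons nor their weights are bounded, so the usual covering bounds do not apply. We show that on most small blocks of the data, the first-layer neurons consist of a family with few distinct boundaries and a family whose total weight is controlled by the local margin.

## III. Learning Error Analysis

### A. Framework

Let $(X,Y)$ have distribution $\rho$ on $\mathbb I^d\times\{0,1\}$, with marginal $\mu$ and regression function $f_\rho(x)=\mathbf E[Y\mid X=x]$. The risk of a predictor $N$ is $\mathcal E(N)=\mathbf E(N(X)-Y)^2$. The best constant has risk $\operatorname{Var}Y\le1/4$. Since $\mathcal E(N)=\mathcal E(f_\rho)+\|N-f_\rho\|_\mu^2$, we have

$$
\inf_{N\in\mathcal M_\ell}\mathcal E(N)=\operatorname{Var}Y-V_\ell(f_\rho;\mu). \tag{4}
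$$

An upper bound on $V_2$ thus applies to every algorithm with outputs in $\mathcal M_2$, at every sample size.

To exclude targets with nothing to explain, let $\mathcal F_d$ be the set of monotone $f:\mathbb I^d\to[0,1]$ with $\operatorname{Var}f\ge1/5$.

### B. Main results

**Theorem 1.** *For all sufficiently large $d$,*

$$
\frac{3}{25d}\le\inf_{f\in\mathcal F_d}V_1(f)\le\inf_{f\in\mathcal F_d}V_2(f)\le\frac{(\log d)^C}{d}, \tag{5}
$$

*while $V_3(f)=\operatorname{Var}f$ for every $f\in\mathcal F_d$. The upper bound holds for an explicit target within squared distance $2/\log d$ of a monotone threshold net with three hidden layers and at most $\exp((\log d)^C)$ neurons. There is also a $\{0,1\}$-valued $f^\circ\in\mathcal F_d$ with $V_2(f^\circ)\le d^{-c}$.*

The hard target is almost noiseless, which gives the following statement about learning.

**Corollary 1.** *For all sufficiently large $d$, there is a distribution $\rho$ with uniform marginal, monotone regression function and $\mathcal E(f_\rho)\le2/\log d$, such that*

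$$
\mathcal E(N)\ge\frac14-\frac{(\log d)^C}{d}\qquad\text{for all }N\in\mathcal M_2 .
$$

*Moreover, every classifier $\mathbf 1[F>0]$ with $F\in\mathcal M_1$ errs with probability at least $\frac12-(\log d)^C/\sqrt d$, although the Bayes error is at most $4/\log d$.*

When the marginal is unrestricted, even the guarantee of order $1/d$ disappears.

**Theorem 2.** *Let $d\ge3$ and $\varepsilon>0$. There are a probability measure $\mu$ on $\mathbb I^d$ with bounded density and a continuous monotone $f:\mathbb I^d\to[0,1]$ such that $f\in\{0,1\}$ holds $\mu$-almost surely and*

$$
\operatorname{Var}_\mu f=\tfrac14,\qquad V_2(f;\mu)\le\varepsilon .
$$

By Proposition 1(b), the condition $d\ge3$ cannot be weakened. We also obtain the exact worst-case error in the uniform norm.

**Corollary 2.** *With the supremum taken over continuous monotone $f:\mathbb I^d\to[0,1]$,*

$$
\sup_f\inf_{N\in\mathcal M_2}\|f-N\|_\infty=\begin{cases}0,&d\le2,\\ 1/2,&d\ge3.\end{cases}
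$$

The value $1/2$ is the error already achieved by a constant.

## IV. Related Work and Discussions

The closest results are those of [7], [14], [18]. The width-independent lower bounds in [7], [14] concern either one hidden layer or convex activations. Theorems 1 and 2 cover two hidden layers with arbitrary nondecreasing activations, and they bound the entire improvement over a constant. Since unconstrained nets of this depth are universal, the theorems also separate monotone from unconstrained nets in square loss at equal depth. They give no size lower bound for deeper monotone nets, which [14] studies in the uniform norm. The min–max networks of Sill [19] use gates outside our model.

Depth separations for unconstrained nets, such as [9], assume a bound on the width. So do lower bounds for shallow monotone threshold circuits, such as [4]. Such a bound is necessary on the Boolean cube, where two monotone threshold layers compute every monotone Boolean function. Our obstruction uses inputs with more than two levels and persists at every width.

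Blum, Burch and Langford [2] showed that a constant or the majority function predicts any monotone Boolean function with advantage of order $d^{-1/2}$. Dachman-Soled et al. [6] obtained nearly matching cryptographic hardness by hardness amplification. Our outer function, tribes [1] composed with recursive majority, is the one used by O'Donnell [16] for hardness amplification. Those arguments concern computationally bounded predictors. What is new here is a comparison order that holds for nets of unlimited size and passes through the composition with no error term. The absence of an error term is what allows precision $1/d$ in square loss.

Several other tools are classical. Lemma 2 is the rectangle argument for the inner product function used in threshold circuit lower bounds [11]. Lemma 6 is Makovoz's refinement of Maurey's sampling argument [13], and Lemma 5 uses the Rademacher–Menshov dyadic decomposition. Lemma 8 can be read as a limit on interval certification of shallow threshold nets. Mirman, Baader and Vechev [15] showed that shallow ReLU nets must fail interval certification at some point of a univariate data set, whereas Lemma 8 forces failure at nearly half of the points.

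Two quantitative questions remain. We have not determined the power of the logarithm in (5). For exactly $\{0,1\}$-valued targets, we place the worst-case explained variance only between $c/d$ and $d^{-c}$.

## V. Conclusion

Under the uniform distribution, monotone nets with two hidden layers have the same worst-case guarantee as the unweighted sum of their inputs, up to logarithmic factors. Under general distributions in dimension at least three, they have no guarantee beyond that of a constant. Width, the choice of activation and additional data cannot remove these limitations, but a third hidden layer removes both.

## Appendix A: Proofs of Propositions 1–3

**Proof of Proposition 1.** (a) If $\varphi(s)=\mathbf 1[s>t]$ on $[0,1]$, then $\operatorname{Var}\varphi=t(1-t)=2\operatorname{Cov}(\varphi,s)$. Every nondecreasing $\varphi:[0,1]\to[0,1]$ is, almost everywhere, an average of such indicators. Variance is convex and covariance is linear, so $\operatorname{Var}\varphi\le2\operatorname{Cov}(\varphi,s)$.

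The Efron–Stein inequality [8] states that $\operatorname{Var}f\le\sum_i\mathbf E\operatorname{Var}_if$, where $\operatorname{Var}_i$ is the variance in $x_i$ with the other coordinates fixed. Hence $\operatorname{Var}f\le2\operatorname{Cov}(f,\sum_ix_i)$. Least squares regression on $\sum_ix_i$ therefore has nonnegative slope, and it explains

$$
\frac{\operatorname{Cov}(f,\sum_ix_i)^2}{d/12}\ge\frac{3(\operatorname{Var}f)^2}{d}.
$$

(b) Put $f_n(x)=f(\lfloor nx\rfloor/n)$. If $f$ is continuous, then $f_n\to f$ uniformly. In general, extend $f$ by zero to points with a negative coordinate. Then $0\le f(x)-f_n(x)\le f(x)-f(x-n^{-1}\mathbf 1)$, and the last expression has integral at most $d/n$. So $\|f-f_n\|\to0$.

The function $f_n$ is a constant plus a nonnegative combination of indicators of sets $\{f_n>t\}$. Each such set is a finite union of orthants, so $f_n\in\mathcal M_3$ by (1). For $d=2$, each such set has the form $\{x_2-\psi(x_1)\ge0\}$ with $\psi$ real-valued and nonincreasing, so $f_n\in\mathcal M_2$. For $d=1$, we have $f_n\in\mathcal M_1$. ∎

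The next lemma passes from thresholds to general activations.

**Lemma 1.** *Let $y$ and $\Lambda$ be real functions on a finite set. Suppose that $\sum y=0$ and $\sum y\,\mathbf 1[\Lambda>\tau]\le K$ for all $\tau$. Then every nondecreasing $g$ satisfies*

$$
\sum y\,g(\Lambda)\le K\big(g(\max\Lambda)-g(\min\Lambda)\big).
$$

*Proof.* Let $\tau_1<\dots<\tau_q$ be the values of $\Lambda$. Then

$$
g(\Lambda)=g(\tau_1)+\sum_{i<q}\big(g(\tau_{i+1})-g(\tau_i)\big)\mathbf 1[\Lambda>\tau_i].
$$

Multiply by $y$ and sum. ∎

Fix an integer $j\ge1$ and set $n=3j+1$. For $p,q\in\{0,1\}^n$, let

$$
\chi(p,q)=(-1)^{p_1+p_2q_2+\dots+p_nq_n}.
$$

Note that $\sum_{p,q}\chi(p,q)=0$.

**Lemma 2.** *For all real functions $A,B$ on $\{0,1\}^n$ and all $\tau$,*

$$
\sum_{p,q}\chi(p,q)\,\mathbf 1[A(p)+B(q)>\tau]\le2^{1-j}4^n .
$$

*Proof.* The matrix $\chi$ is a tensor product of one matrix of norm $2$ and $n-1$ matrices of norm $\sqrt2$. Its sum over a rectangle $I\times J$ is thus at most $2^{(n+1)/2}\sqrt{|I||J|}$.

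Order the rows by increasing $A$. The sets $\{q:A(p)+B(q)>\tau\}$ then increase with the row. Divide the rows into $2^j$ consecutive groups $I_i$ of size $2^{n-j}$. Let $J_i$ be the set belonging to the first row of $I_i$, and put $J_{2^j+1}=\{0,1\}^n$.

The region $\{A+B>\tau\}$ consists of the rectangles $I_i\times J_i$ and a remainder contained in $\bigcup_iI_i\times(J_{i+1}\setminus J_i)$. The remainder has at most $2^{-j}4^n$ entries. The rectangles contribute at most $2^j\cdot2^{(n+1)/2}\cdot2^{n-j/2}=2^{-j}4^n$. ∎

**Proof of Proposition 2.** Let $k=4n=12j+4$, where $j$ is the least positive integer with $12k^22^{-j}\le\kappa$. Then $j\le C\log(1/\kappa)$.

*Step 1: the function $h$.* Expand each coordinate as

$$
(2k+1)x_i=a_i+k+\frac{2t_i+s_i+\zeta_i}{4},
$$

where $a_i\in\{-k,\dots,k\}$, $t_i,s_i\in\{0,1\}$ and $\zeta_i\in[0,1)$. At $x_i=1$ we allow $\zeta_i=1$. Under the uniform distribution, all these variables are independent and uniform. Let $Q_a$ be the cube on which the vector $a$ is fixed.

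Call $t\in\{0,1\}^k$ a *codeword* if $t=(p,\mathbf 1-p,q,\mathbf 1-q)$ for some $p,q\in\{0,1\}^n$. Define

$$
h(x)=\begin{cases}
\operatorname{sign}\sum_ia_i,&\sum_ia_i\ne0,\\
\operatorname{sign}(\sum_it_i-2n),&\sum_ia_i=0,\ \sum_it_i\ne2n,\\
\chi(p,q),&\sum_ia_i=0,\ t=(p,\mathbf 1-p,q,\mathbf 1-q),\\
2t_1-1,&\text{otherwise.}
\end{cases}
$$

Suppose that $x\le x'$. If $a\ne a'$, then $\sum a_i<\sum a_i'$, so $h(x)=-1$ or $h(x')=1$. If $a=a'$ and the sum is nonzero, the two values agree. If $a=a'$ and the sum is zero, then $t\le t'$, and either $t=t'$ or the first argument applies to $\sum t_i-2n$. Thus $h$ is monotone.

Each of the four cases contributes zero to $\mathbf Eh$. For the third this is $\sum\chi=0$. For the others, use the symmetries $a\mapsto-a$ and $t\mapsto\mathbf 1-t$, the second of which preserves the set of codewords.

*Step 2: a hard set.* Call $a$ *active* if $\sum a_i=0$ and $\max|a_i|\le k-1$. The second condition has probability $((2k-1)/(2k+1))^k\ge1/3$, since $k\ge16$. Given that condition, the two half-sums of $a$ are independent, symmetric and identically distributed on at most $k^2$ values. By Cauchy–Schwarz, they cancel with probability at least $k^{-2}$.

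Let $H$ be the set on which $a$ is active, $t$ is a codeword, and

$$
s=\mathbf 0\ \text{ if }\chi(p,q)=1,\qquad s=\mathbf 1\ \text{ if }\chi(p,q)=-1.
$$

Its volume is at least

$$
\delta:=\frac{4^{n-k}}{3k^2}\ge\kappa^C .
$$

*Step 3: an additive function between two shifts.* Fix an active $a$ and fix $\zeta$. Let $X_0(p,q)$ and $X_1(p,q)$ be the points with the codeword of $(p,q)$ and with $s=\mathbf 0$ and $s=\mathbf 1$, respectively. We claim that for every $F\in\mathcal M_1$ there are functions $A,B$ such that

$$
F(X_0(p,q))\le A(p)+B(q)\le F(X_1(p,q))\qquad\text{for all }p,q. \tag{6}
$$

It suffices to treat one neuron. With $a$ and $\zeta$ fixed, it is a nondecreasing function of $\omega\cdot(2t+s)$ for some $\omega\ge0$. Split $\omega=(\omega',\omega'')$ and $t=(t',t'')$ into halves. If $\|\omega'\|_1\le\|\omega''\|_1$, then

$$
\omega\cdot2t\le2\|\omega'\|_1+\omega''\cdot2t''\le\omega\cdot(2t+\mathbf 1).
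$$

The middle expression depends only on $q$. In the opposite case, exchanging the halves gives an expression depending only on $p$. Applying the activation and summing over neurons proves (6).

Now let $x^+\in Q_{a+\mathbf 1}$ and $x^-\in Q_{a-\mathbf 1}$. By (6), all values of $A+B$ lie in $[F(x^-),F(x^+)]$. For nondecreasing $g$, inequality (6) and Lemmas 1 and 2 give

$$
\sum_{\chi=1}g(F(X_0))-\sum_{\chi=-1}g(F(X_1))
\le\sum_{p,q}\chi\,g(A+B)
\le2^{1-j}4^n\big(g(F(x^+))-g(F(x^-))\big).
$$

Summing over second-layer neurons, we may replace $g\circ F$ in the two outer expressions by any $N\in\mathcal M_2$.

*Step 4: the comparison.* Average the resulting inequality over $\zeta$, $x^+$ and $x^-$. Each pair $(t,s)$ occupies the fraction $4^{-k}$ of $Q_a$. With $\theta=2^{1-j}4^{n-k}$, we obtain

$$
\int_{H\cap Q_a}Nh\le\theta\Big(\int_{Q_{a+\mathbf 1}}N-\int_{Q_{a-\mathbf 1}}N\Big).
$$

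Let $U^\pm$ be the union of the cubes $Q_{a\pm\mathbf 1}$ over active $a$. These sets are disjoint from $H$, and $h=\pm1$ on $U^\pm$. Summing over $a$ shows that

$$
u=\frac{h}{1+\theta}\ \preceq\ u':=\frac{h\,\mathbf 1_{H^c}+\theta(\mathbf 1_{U^+}-\mathbf 1_{U^-})}{1+\theta}.
$$

We have $|u'|\le1$ everywhere and $u'=0$ on $H$, so $1-\mathbf E(u')^2\ge\delta$. Finally,

$$
1-\mathbf Eu^2\le2\theta=12k^22^{-j}\delta\le\kappa\delta .
$$

This completes the proof. ∎

**Lemma 3.** *Let $\Phi:[-1,1]^K\to\mathbb R$ be affine and nondecreasing in each variable. If $u,u':\mathbb I^k\to[-1,1]$ and $u\preceq u'$, then, on $\mathbb I^{kK}$,*

$$
\Phi(u(x^1),\dots,u(x^K))\preceq\Phi(u'(x^1),\dots,u'(x^K)).
$$

*The relation persists if unused input coordinates are added.*

*Proof.* Replace $u$ by $u'$ one block at a time. Fix all coordinates outside the current block. Then $N$ restricts to a member of $\mathcal M_2$, and $\Phi$ is an affine function of the current argument with nonnegative slope. The replacement therefore cannot decrease the integral against $N$ over this block. Now integrate over the fixed coordinates. ∎

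**Proof of Proposition 3.** Apply Proposition 2 with $\kappa=\eta/(3w^4)$.

*Step 1: recursive majority.* The polynomial

$$
\operatorname{Maj}(z_1,z_2,z_3)=\tfrac12(z_1+z_2+z_3-z_1z_2z_3)
$$

maps $[-1,1]^3$ into $[-1,1]$ and is affine and nondecreasing in each variable. If its inputs are independent with mean zero and second moment $v$, its output has mean zero and second moment $(3v+v^3)/4$. In terms of $e=1-v$, the new value is $e'=(6e-3e^2+e^3)/4$. For $0\le e\le1$,

$$
\frac32\cdot\frac e{1+e}\le e'\le\frac32e. \tag{7}
$$

Consider a complete ternary tree of these gates with $J=J_1+J_2$ levels, where

$$
J_1=\lceil\log_{3/2}(1/\delta)\rceil,\qquad J_2=3\lceil\log_{3/2}w\rceil .
$$

First feed it independent copies of $u'$. By (7), after $i$ levels we have $1/e_i\le(2/3)^i/\delta+2$. Hence $v\le2/3$ after $J_1$ levels. Each further level multiplies $v$ by at most $31/36$, and $(31/36)^3<2/3$. The output therefore has second moment

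$$
v'\le1/w. \tag{8}
$$

Next feed it independent copies of $u$. Since $(3/2)^J\le6w^3/\delta$, inequalities (2) and (7) show that the output second moment satisfies

$$
1-v\le6w^3\kappa=2\eta/w. \tag{9}
$$

*Step 2: tribes.* Put $a=1-2^{-w}$, and let $T$ be the least integer with $a^T\le1/2$. Then $T\le2^w$ and $|a^T-1/2|\le2^{-w-1}$. Take $Tw$ copies $Z_{ti}$ of the tree on disjoint variables, and set

$$
\Phi=1-\prod_{t=1}^T\Big(1-\prod_{i=1}^w\frac{1+Z_{ti}}2\Big).
$$

Every variable occurs once in this formula, so $\Phi$ is affine and nondecreasing in each variable. Define $f^\circ$, $f$ and $f'$ by substituting $h$, $u$ and $u'$, respectively, on disjoint blocks of $k$ coordinates. The number of coordinates used is

$$
k\,3^JwT\le k(6w^3/\delta)^3w2^w\le2^w(w/\eta)^C .
$$

The functions $f$ and $f^\circ$ are monotone, $f^\circ$ takes values in $\{0,1\}$, and $f\preceq f'$ by Lemma 3.

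*Step 3: moments.* Suppose that the $Z_{ti}$ are independent with mean zero and second moment $v$. Then

$$
\mathbf E(1-\Phi)=a^T,\qquad\mathbf E(1-\Phi)^2=b^T,\qquad b=1-2^{1-w}+4^{-w}(1+v)^w .
$$

The first identity gives (a). Since $a^2\le b\le a$, we also have

$$
\operatorname{Var}\Phi\le T(b-a^2)\le2^{-w}\big((1+v)^w-1\big),
$$

$$
\mathbf E[\Phi(1-\Phi)]\le T(a-b)\le1-\Big(\frac{1+v}2\Big)^w\le\frac{w(1-v)}2 .
$$

The first bound and (8) give (c). The second bound and (9) give $\mathbf E[f(1-f)]\le\eta$.

Write $\Phi(z)=\sum_I\widehat\Phi_I\prod_{i\in I}z_i$ and $\beta=1/(1+\theta)$. The copies of $h$ are independent uniform signs, so

$$
\|f-f^\circ\|^2=\sum_I\widehat\Phi_I^2(1-\beta^{|I|})^2
\le\sum_I\widehat\Phi_I^2(1-\beta^{2|I|})
=\mathbf E(f^\circ)^2-\mathbf Ef^2=\mathbf E[f(1-f)].
$$

This proves (b).

Finally, $f^\circ$ is the OR of $T$ monotone $\{0,1\}$-valued functions. Each depends on $D=k3^Jw\le(w/\eta)^C$ coordinates and is constant on grid cubes. Hence $f^\circ$ is the indicator of a union of at most $T(8k+4)^D$ orthants, and (1) gives (d). ∎

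## Appendix B: Proof of Proposition 4

We first prove a statement about lines in the plane and then lift it to $\mathbb R^3$. The notation in this appendix is independent of that in Appendix A.

### A. Lines and blocks

An oriented line $\ell=(\phi,t)\in[0,2\pi)\times\mathbb R$ has signed distance function

$$
D_\ell(\xi)=\xi\cdot(\cos\phi,\sin\phi)-t.
$$

The measure $d\lambda=d\phi\,dt$ does not depend on the choice of origin.

Let $\alpha$ be a sufficiently small power of $1/4$, and set

$$
r=\tfrac1{20},\qquad m=\alpha^{-8},\qquad R=m^6,\qquad L=mR .
$$

Let $P$ be the set of centers of the $L^2$ unit squares in $[0,L]^2$. Divide $[0,L]^2$ into $m^2$ square *blocks* of side $R$.

For a block $Q$, take its center as the origin. Divide the parameter region $[0,2\pi)\times[-R,R)$ into half-open *boxes* with sides $2\pi/\lceil4\pi R/r\rceil$ and $r/2$. The bound $|D_\ell(\xi)-D_{\ell'}(\xi)|\le|\xi||\phi-\phi'|+|t-t'|$ gives the following facts.

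- **(B1)** There are at most $CR^2$ boxes, each of measure at least $c/R$.
- **(B2)** If $\ell,\ell'$ lie in the same box, then $|D_\ell-D_{\ell'}|<r$ on $Q$, and $|D_\ell-D_{\ell'}|\le m$ on $[0,L]^2$.
- **(B3)** For every $\ell$ in a box, the lines $\ell'$ in that box with $|D_\ell-D_{\ell'}|\le r/2$ on $[0,L]^2$ have measure at least $c/L$.

Choose one representative line $\ell$ from each box. Let $\mathcal H$ consist of the half-planes $\{D_\ell>2r\}$ and $\{D_\ell>-2r\}$ for these representatives. We use translates of the same family in all blocks.

For $E\subset P$, define

$$
\nu_s(E,\ell)=\frac1{2s}\,\#\{\xi\in E:|D_\ell(\xi)|<s\}.
$$

**Lemma 4.** *If $r/2\le s\le s'$, then*

$$
\int|\nu_s(E,\ell)-\nu_{s'}(E,\ell)|^2\,d\lambda\le Cs'|E|.
$$

*Proof.* Put $\widehat E(z)=\sum_{\xi\in E}e^{-iz\cdot\xi}$ and $\operatorname{sinc}t=(\sin t)/t$. By Plancherel's theorem in $t$ and polar coordinates, the integral equals

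$$
\frac1\pi\int_{\mathbb R^2}|\widehat E(z)|^2W(z)\,dz,
\qquad W(z)=\frac{(\operatorname{sinc}(s|z|)-\operatorname{sinc}(s'|z|))^2}{|z|}.
$$

The function sinc is $1$-Lipschitz and satisfies $|\operatorname{sinc}t|\le\min(1,1/|t|)$. Thus $W(z)\le\min(2s',C|z|^{-3})$. The integral of $|\widehat E|^2$ over each square of a grid of side $2\pi$ is $4\pi^2|E|$. The suprema of $W$ over these squares sum to at most $Cs'$. ∎

**Lemma 5.** *Order the blocks arbitrarily as $Q_1,\dots,Q_{m^2}$. Choose sets $E_i^0\subset P\cap Q_i$ of size $\alpha R^2$, and put $E_i=E_1^0\cup\dots\cup E_i^0$. Let $\tau=\alpha^2L/32$. Call a line $\ell$ **$i$-light** if fewer than $r\tau$ points of $E_i$ satisfy $|D_\ell|<r$. If $b_i$ is the number of boxes of $Q_i$ that contain an $i$-light line, then*

$$
\sum_ib_i\le C\alpha L^2 .
$$

*Proof.* Let $\Delta_{s,s'}(\ell)=\max_i|\nu_s(E_i,\ell)-\nu_{s'}(E_i,\ell)|$. Every initial segment of the indices is a disjoint union of dyadic intervals, at most one of each length. By Cauchy–Schwarz, $\Delta_{s,s'}^2$ is at most $C\log m$ times the sum of the corresponding squared differences over all dyadic intervals. By Lemma 4, the intervals of any one length contribute at most $Cs'L^2$ to the integral of this sum. Hence

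$$
\int\Delta_{s,s'}^2\,d\lambda\le Cs'L^2\log^2m .
$$

The sets $X_1=\{\Delta_{m,2R}>4\tau\}$ and $X_2=\{\Delta_{r/2,\,2m}>\tau\}$ therefore satisfy

$$
\lambda(X_1)\le CR\alpha^{-4}\log^2m,\qquad\lambda(X_2)\le Cm\alpha^{-4}\log^2m. \tag{10}
$$

Say that a line is *near* a block if it passes within distance $R$ of its center. Every line is near at most $Cm$ blocks, and the lines near some block have measure at most $CL$.

A line near $Q_i$ is *$i$-early* if it is near fewer than $\alpha m$ of the blocks $Q_1,\dots,Q_i$. Each line is $i$-early for at most $\alpha m$ indices, so

$$
\sum_i\lambda\{\ell:\ell\text{ is }i\text{-early}\}\le C\alpha mL. \tag{11}
$$

A block near $\ell$ lies in $\{|D_\ell|<2R\}$. Thus, if $\ell$ is near $Q_i$ and is not $i$-early, then

$$
\nu_{2R}(E_i,\ell)\ge\frac{\alpha m\cdot\alpha R^2}{4R}=8\tau. \tag{12}
$$

Now consider a box of $Q_i$ that contains an $i$-light line. All of its lines are near $Q_i$. There are two cases.

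*Case 1: some line of the box has $\nu_{2m}(E_i,\cdot)<2\tau$.* By (B2), every line of the box has $\nu_m(E_i,\cdot)<4\tau$. By (12), each of these lines is $i$-early or lies in $X_1$. By (B1), (10) and (11), the number of such boxes, summed over $i$, is at most

$$
CR\big(\alpha mL+m\lambda(X_1)\big)\le CL^2\Big(\alpha+\frac{\log^2m}{\alpha^4m}\Big)\le C\alpha L^2 .
$$

*Case 2: every line of the box has $\nu_{2m}(E_i,\cdot)\ge2\tau$.* Apply (B3) to the light line. It gives a subset of the box of measure at least $c/L$ on which $\nu_{r/2}(E_i,\cdot)<\tau$. This subset lies in $X_2$. The number of such boxes, summed over $i$, is at most

$$
CLm\,\lambda(X_2)\le CL^2\,\frac{m\log^2m}{\alpha^4R}\le C\alpha L^2 .
$$

Adding the two bounds proves the lemma. ∎

### B. Capacity on one block

**Lemma 6.** *Let $\Psi=\sum_{H\in\mathcal H}c_H\mathbf 1_H$, where $c_H\ge0$ and $\sum c_H=V$. There is a linear combination $\Psi'$ of at most $CR^2/m^2$ indicators from $\mathcal H$ such that*

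$$
\frac1{R^2}\sum_{\xi\in P\cap Q}|\Psi(\xi)-\Psi'(\xi)|^2\le CV^2(m/R)^3 .
$$

*Proof.* Assume $V>0$ and put $M=R/m$. Group the half-planes into at most $CM^2$ classes, using angular intervals of length $1/M$ and offset intervals of length $R/M$. Let $\bar H$ be a fixed member of the class of $H$. On $Q$, the sets $H$ and $\bar H$ differ only within a strip of width $CR/M$. Since $R/M\ge1$, this strip contains at most $CR^2/M$ points of $P\cap Q$.

Draw $H_1,\dots,H_{M^2}$ independently with probabilities $c_H/V$, and set

$$
\Psi'=\sum_Hc_H\mathbf 1_{\bar H}+\frac V{M^2}\sum_{i=1}^{M^2}(\mathbf 1_{H_i}-\mathbf 1_{\bar H_i}).
$$

This function uses at most $CM^2$ indicators and has expectation $\Psi$. Its expected mean square error is at most $CV^2/M^3$, so some outcome satisfies the bound. ∎

**Lemma 7.** *There are labels $y_0:P\cap Q\to\{-1,1\}$ with the following property. If $\Psi$ is a linear combination of $1$ and at most $\sqrt\alpha R^2$ indicators from $\mathcal H$, then $y_0\Psi>0$ at no more than $(\frac12+C\alpha^{1/8})R^2$ points. The same holds for $-y_0$.*

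*Proof.* The sets $\{\Psi>0\}$, with $\Psi$ in a vector space of dimension at most $q$, have VC dimension at most $q$. By Sauer's lemma, they cut out at most $(en/q)^q$ subsets of any $n\ge q$ points [10, Ch. 9].

Put $K=\sqrt\alpha R^2$. There are at most $(C/\sqrt\alpha)^K$ choices of indicators, and each gives at most $(e/\sqrt\alpha)^{K+1}$ sign patterns. The total number of patterns is therefore at most $\exp(C\alpha^{1/4}R^2)$.

By Hoeffding's inequality, uniformly random labels agree with a fixed pattern at more than $(\frac12+s)R^2$ points with probability at most $\exp(-2s^2R^2)$. A union bound with $s=C\alpha^{1/8}$ proves the first claim. The second follows by replacing $\Psi$ with $-\Psi$. ∎

Define $y:P\to\{-1,1\}$ by using translates of $y_0$ in half of the blocks and translates of $-y_0$ in the others. Then $\sum y=0$.

**Lemma 8.** *Take finitely many oriented lines with signed distances $D_j$, weights $c_j>0$ and a constant $c_0\in\mathbb R$. Put*

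$$
F^-=c_0+\sum_jc_j\mathbf 1[D_j\ge4r],\qquad F^+=c_0+\sum_jc_j\mathbf 1[D_j>-4r].
$$

*Call $\xi\in P$ **secure** if either $y(\xi)=1$ and $F^-(\xi)>0$, or $y(\xi)=-1$ and $F^+(\xi)<0$. At most $(\frac12+C\alpha^{1/8})L^2$ points are secure.*

*Proof.* *Step 1: local scales.* Let $G=\sum_jc_j\mathbf 1[|D_j|<r]$. In each block, select $\alpha R^2$ points of $P$ with the smallest values of $G$. Order the blocks so that the largest selected values satisfy $\gamma_1\le\gamma_2\le\dots\le\gamma_{m^2}$. Apply Lemma 5 to this ordering, with $E_i^0$ the selected set in $Q_i$. We have

$$
G\le\gamma_i\ \text{ on }E_i,\qquad G\ge\gamma_i\ \text{ on }(P\cap Q_i)\setminus E_i^0. \tag{13}
$$

Summing $G$ over $E_i$ gives

$$
\sum_{j\text{ not }i\text{-light}}c_j\le\frac1{r\tau}\sum_{\xi\in E_i}G(\xi)\le\frac{\alpha L^2\gamma_i}{r\tau}\le\frac{CL\gamma_i}{\alpha}. \tag{14}
$$

*Step 2: rounding.* Fix $Q_i$. If line $j$ lies in one of its boxes, let $D_j'$ be the signed distance of the representative of that box, and set

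$$
a_j=\tfrac12\big(\mathbf 1[D_j'>2r]+\mathbf 1[D_j'>-2r]\big).
$$

Otherwise $D_j$ has constant sign and $|D_j|>4r$ on $Q_i$, and we let $a_j$ be the constant $\mathbf 1[D_j>0]$. By (B2), on $Q_i$ we have

$$
\mathbf 1[D_j\ge4r]\le a_j\le\mathbf 1[D_j>-4r].
$$

Where $|D_j|<r$, these three quantities equal $0$, $\frac12$ and $1$. Hence $\widetilde F=c_0+\sum_jc_ja_j$ satisfies

$$
F^-+G/2\le\widetilde F\le F^+-G/2\qquad\text{on }Q_i.
$$

By (13), every secure point of $Q_i$ outside $E_i^0$ satisfies

$$
y\widetilde F>\gamma_i/2. \tag{15}
$$

*Step 3: compression.* The $i$-light lines contribute to $\widetilde F$ a constant and a combination of at most $2b_i$ indicators from $\mathcal H$. Apply Lemma 6 to the contribution of the other lines that lie in boxes of $Q_i$. By (14), the resulting mean square error is at most

$$
\frac{CL^2\gamma_i^2}{\alpha^2}\Big(\frac mR\Big)^3=\frac{C\gamma_i^2}{\alpha^2m}\le C\alpha\gamma_i^2 .
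$$

The error thus exceeds $\gamma_i/2$ in absolute value at no more than $C\alpha R^2$ points. If $\gamma_i=0$, it vanishes on $P\cap Q_i$.

Together with (15), this gives a combination $\Psi_i$ of $1$ and at most $2b_i+CR^2/m^2$ indicators such that $y\Psi_i>0$ at all but $C\alpha R^2$ secure points of $Q_i$.

*Step 4: counting.* If $b_i\le\sqrt\alpha R^2/4$, then Lemma 7 applies to $\Psi_i$, because $\alpha$ is small. Such a block has at most $(\frac12+C\alpha^{1/8})R^2$ secure points. By Lemma 5, there are at most $C\sqrt\alpha\,m^2$ other blocks, and they contain at most $C\sqrt\alpha L^2$ points. Summing over the blocks proves the lemma. ∎

### C. Lifting to three dimensions

**Proof of Proposition 4.** Choose $\alpha\ge c\eta^8$ small enough that the bound in Lemma 8 is at most $(\frac12+\eta)L^2$. Then $L^2\le\eta^{-C}$.

Let $e_1,e_2$ be an orthonormal basis of the plane $x_1+x_2+x_3=0$, and put

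$$
X(\xi,z)=\xi_1e_1+\xi_2e_2+z(1,1,1).
$$

Let $S$ consist of the points $X(\xi,-4r\,y(\xi))$, $\xi\in P$, with labels $y(\xi)$.

A zero-sum vector in $\mathbb R^3$ whose coordinates are all at most $b$ lies in the convex hull of the permutations of $(b,b,-2b)$. Its norm is therefore at most $\sqrt6\,b$. If $X(\xi,-4r)\le X(\xi',4r)$, it follows that $|\xi-\xi'|\le8\sqrt6\,r<1$, so $\xi=\xi'$. Thus no point labeled $1$ lies below a point labeled $-1$.

Fix $F\in\mathcal M_1$ and a threshold $t$. Increase $t$ slightly, if necessary, so that $F\ne t$ on $S$ while $\{F>t\}\cap S$ is unchanged. On a finite set, a nondecreasing function of $\omega\cdot x$ is a constant plus a positive combination of indicators $\mathbf 1[\omega\cdot x>b]$. Normalize each nonzero $\omega\ge0$ to have coordinate sum one. Then $\omega\cdot X(\xi,z)=v\cdot\xi+z$ with $|v|\le|\omega|\le1$. Hence, on $S$,

$$
F-t=c_0+\sum_jc_j\mathbf 1[v_j\cdot\xi+z>b_j],\qquad c_j>0,\quad|v_j|\le1 .
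$$

For $v_j\ne0$, put $D_j(\xi)=(v_j\cdot\xi-b_j)/|v_j|$. Then

$$
\mathbf 1[v_j\cdot\xi-4r>b_j]\le\mathbf 1[D_j\ge4r],\qquad
\mathbf 1[v_j\cdot\xi+4r>b_j]\ge\mathbf 1[D_j>-4r].
$$

For $v_j=0$, the constant $\mathbf 1[0>b_j]$ lies between the values at $z=-4r$ and $z=4r$, and we absorb it into $c_0$. Thus $F-t\le F^-$ at points labeled $1$, and $F-t\ge F^+$ at points labeled $-1$.

Every point classified correctly by the sign of $F-t$ therefore comes from a secure $\xi$. The labels are balanced, so Lemma 8 gives

$$
\sum_{x\in S}y(x)\mathbf 1[F(x)>t]=\#\{\text{correctly classified points}\}-\frac{|S|}2\le\eta|S| .
$$

Apply Lemma 1 to each term $g_i(F_i)$ of $N$, and use $F_i(x^-)\le F_i\le F_i(x^+)$ on $S$. Summing over $i$ yields (3). ∎

## Appendix C: Proofs of the Main Results

For any $f$, $N$ and $\mu$, we have

$$
\operatorname{Var}_\mu f-\|f-N\|_\mu^2\le2\operatorname{Cov}_\mu(f,N)-\operatorname{Var}_\mu N .
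$$

Consequently,

$$
\operatorname{Cov}_\mu(f,N)\le\beta\sqrt{\operatorname{Var}_\mu N}\ \text{ for all }N\in\mathcal M_2
\quad\Longrightarrow\quad V_2(f;\mu)\le\beta^2. \tag{16}
$$

**Proof of Theorem 1.** The lower bound and the statement about $V_3$ follow from Proposition 1. The middle inequality in (5) holds because $\mathcal M_1\subset\mathcal M_2$.

Let $C_0$ be the constant in Proposition 3. Choose the largest integer $w$ with $2^ww^{2C_0}\le d$, and take $\eta=1/w$. For large $d$,

$$
\tfrac12\log d\le w\le\log_2d,\qquad2^{1-w}\le(\log d)^C/d .
$$

By parts (a) and (b) of Proposition 3,

$$
\operatorname{Var}f=(\mathbf Ef)(1-\mathbf Ef)-\mathbf E[f(1-f)]\ge\tfrac14-4^{-w-1}-\tfrac1w\ge\tfrac15 .
$$

By part (c), every $N\in\mathcal M_2$ satisfies

$$
\operatorname{Cov}(f,N)\le\operatorname{Cov}(f',N)\le2^{(1-w)/2}\sqrt{\operatorname{Var}N}. \tag{17}
$$

Now (16) gives the upper bound in (5). Parts (b) and (d) give the net with three hidden layers.

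For the last assertion, take instead $\eta=2^{-w}$ and $w=\lfloor(\log_2d)/(2C_0+1)\rfloor$. Proposition 3 applies, and $f^\circ\in\mathcal F_d$ by part (a). Combining (17) with $\|f-f^\circ\|\le2^{-w/2}$ gives

$$
\operatorname{Cov}(f^\circ,N)\le(1+\sqrt2)\,2^{-w/2}\sqrt{\operatorname{Var}N}.
$$

Hence $V_2(f^\circ)\le6\cdot2^{-w}\le d^{-c}$ for large $d$. ∎

**Proof of Corollary 1.** Use the target $f$ constructed above with $\eta=1/w$, and let $\mathbf P(Y=1\mid X)=f(X)$. Then $\mathcal E(f)=\mathbf E[f(1-f)]\le2/\log d$ and $\operatorname{Var}Y\ge\frac14-4^{-w-1}$. The bound on the risk follows from (4).

The classifier $N=\mathbf 1[F>0]$ belongs to $\mathcal M_2$ and has variance at most $1/4$. By (17), its error probability is

$$
\mathbf Ef+\mathbf EN-2\,\mathbf Ef\,\mathbf EN-2\operatorname{Cov}(f,N)\ge\tfrac12-2^{-w-1}-2^{(1-w)/2}.
$$

The Bayes error is $\mathbf E\min(f,1-f)\le2\,\mathbf E[f(1-f)]\le4/\log d$. ∎

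**Proof of Theorem 2.** Apply Proposition 4 with $\eta=\min(\varepsilon/3,1/2)$. Add points $x^-$ and $x^+$ strictly below and strictly above all of $S$, with labels $-1$ and $1$. Let $\mu_0$ give mass $\eta/2$ to each added point and spread the remaining mass uniformly on $S$. Put $f=(1+y)/2$ on this finite set, so that $\operatorname{Var}_{\mu_0}f=1/4$.

For $N\in\mathcal M_2$, let $\Delta=N(x^+)-N(x^-)\ge0$. Inequality (3) and the masses at $x^\pm$ give

$$
\operatorname{Cov}_{\mu_0}(f,N)\le\tfrac34\eta\Delta,\qquad\operatorname{Var}_{\mu_0}N\ge\tfrac14\eta\Delta^2 .
$$

By (16) with $\beta=\frac32\sqrt\eta$,

$$
\|f-N\|_{\mu_0}^2\ge\tfrac14-3\eta\qquad\text{for all }N\in\mathcal M_2. \tag{18}
$$

Translate and rescale the support into $(0,1)^3$. Add an independent perturbation that is uniform on $[0,\varsigma]^3$, keeping the label, and append $d-3$ independent uniform coordinates. For small $\varsigma$, the resulting measure $\mu$ has bounded density on $\mathbb I^d$. Once the perturbation and the extra coordinates are fixed, any $N\in\mathcal M_2$ is a member of $\mathcal M_2$ as a function of the original point. So (18) persists under $\mu$.

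For small $\varsigma$, no point of the compact positive support $A$ lies below a point of the compact negative support. For sufficiently large $K$, the function

$$
f(x)=\max_{a\in A}\big(1-K\|(a-x)_+\|_\infty\big)_+
$$

therefore equals $1$ on the positive support and $0$ on the negative support. It is continuous and monotone, and it takes values in $[0,1]$. ∎

**Proof of Corollary 2.** For $d\le2$, use the uniform approximation in the proof of Proposition 1(b). For $d\ge3$, the constant $1/2$ gives the upper bound. For each $0<\varepsilon<1/4$, Theorem 2 gives a target with $\|f-N\|_\infty\ge\sqrt{1/4-\varepsilon}$ for every $N\in\mathcal M_2$. Let $\varepsilon\to0$. ∎

## References

[1] M. Ben-Or and N. Linial, "Collective coin flipping, robust voting schemes and minima of Banzhaf values," *Proc. FOCS*, 1985.

[2] A. Blum, C. Burch and J. Langford, "On learning monotone Boolean functions," *Proc. FOCS*, 1998.

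[3] E. K. Blum and L. K. Li, "Approximation theory and feedforward networks," *Neural Networks*, vol. 4, 1991.

[4] X. Chen, I. C. Oliveira and R. A. Servedio, "Addition is exponentially harder than counting for shallow monotone circuits," arXiv:1508.03061, 2015.

[5] C. K. Chui, X. Li and H. N. Mhaskar, "Neural networks for localized approximation," *Math. Comp.*, vol. 63, 1994.

[6] D. Dachman-Soled, H. K. Lee, T. Malkin, R. A. Servedio, A. Wan and H. Wee, "Optimal cryptographic hardness of learning monotone functions," *Theory of Computing*, vol. 5, 2009.

[7] H. Daniels and M. Velikova, "Monotone and partially monotone neural networks," *IEEE Trans. Neural Netw.*, vol. 21, 2010.

[8] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, 1981.

[9] R. Eldan and O. Shamir, "The power of depth for feedforward neural networks," *Proc. COLT*, 2016.

[10] L. Györfi, M. Kohler, A. Krzyżak and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

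[11] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy and G. Turán, "Threshold circuits of bounded depth," *J. Comput. Syst. Sci.*, vol. 46, 1993.

[12] S.-B. Lin, "Generalization and expressivity for deep nets," arXiv:1803.03772, 2018.

[13] Y. Makovoz, "Random approximants and neural networks," *J. Approx. Theory*, vol. 85, 1996.

[14] D. Mikulincer and D. Reichman, "Size and depth of monotone neural networks: interpolation and approximation," *Proc. NeurIPS*, 2022; arXiv:2207.05275.

[15] M. Mirman, M. Baader and M. Vechev, "The fundamental limits of interval arithmetic for neural networks," arXiv:2112.05235, 2021.

[16] R. O'Donnell, "Hardness amplification within NP," *J. Comput. Syst. Sci.*, vol. 69, 2004.

[17] D. Runje and S. M. Shankaranarayana, "Constrained monotonic neural networks," *Proc. ICML*, 2023.

[18] D. Sartor, A. Sinigaglia and G. A. Susto, "Advancing constrained monotonic neural networks: achieving universal approximation beyond bounded activations," *Proc. ICML*, 2025; arXiv:2505.02537.

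[19] J. Sill, "Monotonic networks," *Proc. NIPS*, 1997.
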